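# An analysis of ordered interchanges for maximizing submodular set functions over three or more matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a nonnegative, nondecreasing submodular function over the common independent sets of $P$ matroids. Fisher, Nemhauser and Wolsey showed that the greedy heuristic attains $1/(P+1)$ of the optimal value. Later work improved the fraction to $1/(P+\varepsilon)$ and, for large $P$, to $1/(P/2+o(P))$.

We give a deterministic local improvement heuristic that attains $1/(P/2+1+\varepsilon)$ for every $P\ge4$, and $1/(2.53+\varepsilon)$ for $P=3$. It takes polynomial time for fixed $P$ and $\varepsilon$, with a very large exponent. The bounds also hold for matroid $P$-parity, and for $P\ge4$ our analysis of the heuristic is tight.

The greedy bound extends to $p$-systems, but our improvement does not. For every integer $p\ge2$, exceeding $1/(p+1)$ by a constant on all $p$-systems requires exponentially many feasibility queries.

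*Key words:* Heuristics, Local Improvement, Matroids, Matroid Parity, Independence Systems, Submodular Set Functions

## 1. Introduction

Let $N$ be a set of $n$ elements and $z$ a real function on its subsets. Write $\rho_j(S)=z(S\cup\{j\})-z(S)$. Throughout, $z$ is nondecreasing and submodular, so that $\rho_j(S)\ge\rho_j(T)\ge0$ whenever $S\subseteq T$ and $j\notin T$. Our subject is the problem

$$\max\{z(S): S \text{ is independent in each of the matroids } \mathcal M_1,\dots,\mathcal M_P\}.\tag{1.1}$$

It is convenient to work with a more general model. Each $j\in N$ owns a set $V_j$ of $P$ *points*, these sets are disjoint, and a single matroid $\mathcal M$ is given on the points. With $V(S)=\bigcup_{j\in S}V_j$, the *matroid $P$-parity* problem is

$$\max\{z(S): V(S)\text{ is independent in }\mathcal M\}.\tag{1.2}$$

Taking for $\mathcal M$ the direct sum of $\mathcal M_1,\dots,\mathcal M_P$ turns (1.1) into (1.2). Values of $z$ and feasibility of sets are supplied by oracles. We denote the optimal value by $Z$, and in this section we take $z(\emptyset)=0$.

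Fisher, Nemhauser and Wolsey [7, Theorem 2.1] proved that the greedy heuristic solves (1.1) within a factor $P+1$. Lee, Sviridenko and Vondrák [10] reduced the factor to $P+\varepsilon$ for $P\ge2$. Feldman and Ward [6] obtained $0.819P+O(\sqrt P)$. Singer and Thiery [13] then obtained $P/2+o(P)$, with a lower-order term that grows with $P$, and left small values of $P$ open. To our knowledge, $3+\varepsilon$ has remained the best factor for three matroids.

More is known in special cases. Ward [15] obtained $(P+3)/2+\varepsilon$ for $P$-exchange systems, which include intersections of strongly base orderable matroids but not of arbitrary ones. For $z(S)=|S|$, local improvement gives $P/2+\varepsilon$ [11]. For linear $z$, Hajiaghayi and Mittal [8] recently reached $(1/4+o(1))P$ as $P\to\infty$.

Our results are as follows. Sections 2 and 3 develop an exchange inequality for arbitrary matroids. In Section 4 we apply it to an *ordered interchange* heuristic for (1.2) and obtain

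$$\frac{\text{value of ordered interchange solution}}{\text{value of optimal solution}}\ \ge\ \frac1{\gamma_P+\varepsilon},\qquad 
\gamma_P=\begin{cases}2.53,&P=3,\\ P/2+1,&P\ge4.\end{cases}$$

The running time is polynomial for fixed $P$ and $\varepsilon$. For three, four and five matroids, the factors $3,4,5$ of [10] become $2.53,\ 3,\ 3.5$. For $P\ge4$ the heuristic can stop at exactly $1/\gamma_P$ of the optimum. We claim nothing new for $P\le2$.

In Section 5 we turn to $p$-systems, for which the greedy bound $1/(p+1)$ also holds [7, 3]. Badanidiyuru and Vondrák [1] showed that polynomially many queries cannot beat $1/p$ by a constant. Feldman, Harshaw and Karbasi [5] lowered this barrier to $1-e^{-1/p}$, which is about $1/(p+\frac12)$, already for the subclass of $p$-extendible systems. The barrier $1/(p+1)$ is given in [16] for objectives that need not be monotone. We prove it for a nondecreasing objective on $p$-systems, for every integer $p\ge2$.

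Several ingredients come from earlier work.

- Local improvement on powers of the weights is due to Berman [2]. Larger exchanges were studied for set packing in [12, 14].
- Ordered marginal values serve as weights in [15, 4, 6, 13].
- The analysis in [11] contracts exchanges that break even and afterwards undoes all but a few of them. We do the same.
- Proposition 2.1 extends to sets of any size an interpolation property for pairs, which is derived in [8] from [9]. The approximation scheme of [8] for pairs also varies a common price, as our analysis does.
- Section 5 hides an optimal set at random, as in [1, 5].

For the rest of the paper put

$$(\alpha,\beta)=(\tfrac12,\tfrac12)\ \text{ if }P\ge4,\qquad(\alpha,\beta)=(0.613,\,0.51)\ \text{ if }P=3 .$$

Then $\gamma_P=1+P\beta$. These constants are chosen to satisfy the following inequality.

**Proposition 1.1.** *If $r_1\ge\dots\ge r_P\ge0$ and $q\ge0$, then*

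$$(q+r_2+\dots+r_P)^\alpha\le\beta\big[(r_1+Pq)^\alpha+r_2^\alpha+\dots+r_P^\alpha\big].$$

**Proof.** We have $P^{-\alpha}\le\beta$, and $(m-1)^\alpha\le\beta m$ for $1\le m\le P$. For $P\ge4$ this is immediate. For $P=3$ it follows from $3^{-0.613}<0.51$ and $2^{0.613}<1.53$.

Since $\alpha\le1$, the function $\|y\|=(\sum y_i^\alpha)^{1/\alpha}$ is superadditive on nonnegative vectors. With $r_{P+1}=0$,

$$\|(r_1+Pq,r_2,\dots,r_P)\|\ge Pq+\sum_{m=1}^P(r_m-r_{m+1})m^{1/\alpha}\ge\beta^{-1/\alpha}\Big[q+\sum_{m=1}^P(r_m-r_{m+1})(m-1)\Big].$$

The last sum equals $r_2+\dots+r_P$. ∎

## 2. Exchanging sets of points

Let $D$ be a base of a matroid, and fix a family of disjoint nonempty sets of points, called *parts*. For a set $W$ of parts, let $V(W)$ be their union. Call $W$ *admissible* if $D\triangle V(W)$ is a base. Define

$$\chi(W)=\sum_{x\in W}\Big(1-\frac{|x|}2\Big).$$

This is an integer when $W$ is admissible. To interpret it, suppose that each entering point conflicts with exactly one leaving point. Then $\chi(W)$ is the number of vertices minus the number of edges in the graph of conflicts between parts, so a connected exchange has $\chi\le1$. Our first proposition is a version of this fact for arbitrary matroids.

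Two admissible sets are *adjacent* if they are the only minimizers of some linear function on the admissible sets. Equivalently, they span an edge of the convex hull of the characteristic vectors. We use two observations.

1. In checking adjacency we may prescribe the presence or absence of some parts, since large weights enforce this.
2. Suppose $W$ is the unique minimizer among sets without a part $x$, and $W'$ is the unique minimizer among sets with $x$. Then $W$ and $W'$ are adjacent, because the weight of $x$ can be changed to make them tie.

**Proposition 2.1.** *If $W$ and $W'$ are adjacent, then $\chi(W\triangle W')\le1$.*

**Proof.** We use induction on $\sum_x(|x|-1)$. If all parts are single points, the admissible sets correspond to the bases of a minor. Adjacent bases differ in two points, so $\chi=1$.

Otherwise split a part $x$ into nonempty parts $x'$ and $x''$. Let $\chi'$ refer to the refined family. Let $f$ be a linear function whose only minimizers are $W$ and $W'$, and divide $f(x)$ arbitrarily between $x'$ and $x''$. Consider only the refined admissible sets that agree with $W$ wherever $W$ and $W'$ agree.

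If none of these sets contains exactly one of $x'$ and $x''$, then $W$ and $W'$ remain adjacent. Hence $\chi(W\triangle W')\le\chi'(W\triangle W')\le1$.

In the remaining case we may assume that $x\in W'-W$, and that one of the sets contains $x'$ but not $x''$. Perturb $f$ slightly so that there is a unique minimizer $W''$ among the sets of this kind. The set $W$ is still the unique minimizer among those containing neither part, and $W'$ among those containing both. So $W''$ is adjacent to both $W$ and $W'$. Since $W\triangle W'$ is the disjoint union of $W\triangle W''$ and $W''\triangle W'$,

$$\chi(W\triangle W')+1=\chi'(W\triangle W'')+\chi'(W''\triangle W')\le2.\qquad∎$$

**Proposition 2.2.** *Let $f$ be linear, with values that are real numbers or lexicographically ordered pairs.*

(i) *If $W$ is admissible and $f(W)<0$, then some admissible $W'\subseteq W$ has $f(W')<0$ and $\chi(W')\le1$.*

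(ii) *Suppose $W$ minimizes $f$ among the admissible sets without a part $x$, and some admissible set contains $x$. Then some minimizer $W'$ among the admissible sets with $x$ has $\chi(W\triangle W')\le1$. This remains true if all the sets are required to contain certain other parts.*

**Proof.** A pair $(f_1,f_2)$ can be replaced by $\Lambda f_1+f_2$ with $\Lambda$ large, so let $f$ be real.

For (i), the vertex $\emptyset$ is not optimal on the face formed by the subsets of $W$. It therefore has a better adjacent vertex on that face, and Proposition 2.1 applies.

For (ii), add to $f$ a small multiple of the Hamming distance from $W$, and then a much smaller generic linear function. Now $W$ is the unique minimizer without $x$. There is also a unique minimizer $W'$ with $x$, and it is a minimizer for the original function. The two sets are adjacent. ∎

The next proposition lets us undo all but a bounded portion of a large exchange that breaks even.

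**Proposition 2.3.** *Let $Y$ be admissible, let $\kappa>0$, and let $\ell$ and $b$ be linear functions on subsets of $Y$, with $b\ge0$. Order the pairs*

$$\varphi(W)=\big(\ell(W),\ b(W)-\kappa\chi(W)\big)$$

*lexicographically. Suppose that $\varphi(Y)=0$ and that $\varphi(W)\ge0$ for all admissible $W\subseteq Y$.*

*Let $e$ be a further part, let $J\subseteq Y$, and suppose that*

$$\mathcal W=\{W: J\subseteq W\subseteq Y,\ W\cup\{e\}\text{ is admissible}\}$$

*is nonempty. Then some minimizer $W$ of $\varphi$ on $\mathcal W$ satisfies $b(W)\le\kappa\,(|e|+|V(J)|)$.*

**Proof.** Write $\sigma=b-\kappa\chi$. All minimizers on $\mathcal W$ have the same value of $\sigma$.

The set $Y$ is a minimizer among the admissible sets that contain $J$ and avoid $e$. By Proposition 2.2(ii), some minimizer $W_1\in\mathcal W$ has $1-|e|/2+\chi(Y-W_1)\le1$. As $\sigma(Y)=0$,

$$\sigma(W_1)=\kappa\chi(Y-W_1)-b(Y-W_1)\le\kappa|e|/2 .$$

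Next merge $e$ and the parts of $J$ into a single part. The empty set is a minimizer among the admissible sets without it. So some minimizer $W_2\in\mathcal W$ has $\chi(W_2-J)\le(|e|+|V(J)|)/2$. Also $\chi(J)\le|V(J)|/2$. Therefore

$$b(W_2)=\sigma(W_1)+\kappa\chi(W_2)\le\kappa\,(|e|+|V(J)|).\qquad∎$$

## 3. An inequality for local optima

We first treat bounded integer data. A matroid is given with a base $D$ and an independent set disjoint from $D$.

- The base is partitioned into *groups* $a$ of $P$ points, with integer costs $0\le c_a\le K$.
- The independent set is partitioned into *blocks* $o$ of between $1$ and $P$ points, with integer gains $g_o\ge0$.

An *exchange* is a pair $(B,R)$, where $B$ is a set of blocks, $R\subseteq D$, and $(D-R)\cup V(B)$ is a base. Its *size* is $|B|$.

The analysis raises an integer level $\theta$ from zero. At each level it carries out certain exchanges that break even, and it pays for their gains from a budget. This process belongs to the proof and not to the heuristic.

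In a *state at level $\theta$*, each point of the current base either belongs to an *intact* group, whose cost exceeds $\theta$, or is *loose*. Each of these points $s$ has a price $r(s)$ with $0\le r(s)\le\theta$. Points of intact groups have price $\theta$. Some loose points of price $\theta$ may be *marked*. The *budget* of the state is

$$P\beta\sum_{a\text{ intact}}c_a^\alpha+\beta\sum_{s\text{ loose}}r(s)^\alpha .$$

Writing $r(R)$ for the total price of $R$, we define the *loss* of an exchange by

$$\ell(B,R)=\sum_{a\text{ intact},\ a\cap R\ne\emptyset}(c_a-\theta)+r(R)-\sum_{o\in B}(g_o+\theta).\tag{3.1}$$

The parts of an exchange are its blocks, the nonempty sets $a\cap R$ with $a$ intact, and the single loose points of $R$. An admissible subset of these parts is again an exchange, and the loss is linear on such subsets. Since $|R|=|V(B)|$,

$$\chi(B,R)=|B|-\sum_{a\text{ intact},\ a\cap R\ne\emptyset}(|a\cap R|-1).\tag{3.2}$$

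A state is *$\lambda$-stable* if every exchange of size at most $\lambda$ has nonnegative loss. An exchange is *tight* if it has loss $0$, has $\chi=1$, and contains no marked point.

To *perform* $(B,R)$, we contract $V(B)$, delete $R$, and dissolve each intact group that meets $R$. The remaining points of such a group become loose and marked, and keep the price $\theta$. A pair $(B',R')$ in the new state is an exchange exactly when $(B\cup B',R\cup R')$ was an exchange in the old one.

**Proposition 3.1.** *In a $\lambda$-stable state, performing an exchange $(B,R)$ of size at most $\lambda$ lowers the budget by at least $\sum_{o\in B}g_o^\alpha$.*

**Proof.** In this proof $a$ ranges over the intact groups that meet $R$. The budget falls by

$$\beta\sum_{s\in R}r(s)^\alpha+P\beta\sum_a(c_a^\alpha-\theta^\alpha).\tag{3.3}$$

Contract $D-R$, so that $R$ and $V(B)$ are bases. List $R$ as $s_1,\dots,s_t$, beginning with the points of intact groups, group by group in nonincreasing order of cost. The loose points follow in nonincreasing order of price. Prices are then nonincreasing along the whole list.

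Insert $s_1,s_2,\dots$ in turn into the base $V(B)$, each time removing a point of $V(B)$ from the circuit formed. This lists $V(B)$ as $v_1,\dots,v_t$ in such a way that $\{s_1,\dots,s_i,v_{i+1},\dots,v_t\}$ is a base for every $i$. Put

$$R_o=\{s_i:v_i\in o\},\qquad q_o=g_o+\theta-r(R_o),\qquad q_o^+=\max(q_o,0).$$

Take a nonempty $B'\subseteq B$, and let $i_0$ be the first index with $v_{i_0}\in V(B')$. Extend $V(B')$ to a base by scanning $s_1,\dots,s_t$, and let $R'$ be the set of rejected points. Then $(B',R')$ is an exchange.

The set $\{s_1,\dots,s_i\}\cup(V(B')\cap\{v_{i+1},\dots,v_t\})$ is independent. Hence

$$|R'\cap\{s_1,\dots,s_i\}|\le|V(B')\cap\{v_1,\dots,v_i\}|$$

for every $i$, with equality for $i=t$. It follows that $r(R')\le\sum_{o\in B'}r(R_o)$ and that $R'\subseteq\{s_{i_0},\dots,s_t\}$. Stability now gives

$$\sum_{o\in B'}q_o\le\sum\big\{c_a-\theta:\ a\text{ meets }\{s_{i_0},\dots,s_t\}\big\}.\tag{3.4}$$

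In particular, if $q_o>0$, then $R_o$ contains a point of an intact group.

Fix $\tau>0$ and call $a$ *heavy* if $c_a-\theta>P\tau$. The points of heavy groups form an initial segment of the list. At most $P$ blocks per heavy group have an $R_o$ that meets this segment. Applying (3.4) to the other blocks with $q_o>0$, we obtain

$$\sum_{o\in B}\min(q_o^+,\tau)\le P\sum_a\min\Big(\frac{c_a-\theta}P,\tau\Big).$$

The function $E(q)=(\theta+Pq)^\alpha-\theta^\alpha$ is concave and nondecreasing, with $E(0)=0$. On any finite set of nonnegative arguments it agrees with a nonnegative combination of the functions $\min(q,\tau)$. Therefore

$$\sum_{o\in B}E(q_o^+)\le P\sum_a(c_a^\alpha-\theta^\alpha).\tag{3.5}$$

Finally, let $r_1\ge\dots\ge r_P$ be the prices in $R_o$, padded with zeros. We have $r_1\le\theta$, with equality if $q_o>0$. Thus $g_o\le q_o^++r_2+\dots+r_P$, and Proposition 1.1 yields

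$$g_o^\alpha\le\beta\sum_{s\in R_o}r(s)^\alpha+\beta E(q_o^+).$$

Summing over $o$ and using (3.5), we find that $\sum_{o\in B} g_o^\alpha$ is at most (3.3). ∎

The essential feature of the next proposition is that its conclusion does not depend on how many exchanges are performed.

**Proposition 3.2.** *Let $1\le\kappa\le\lambda$. Suppose a state is $3P^2\kappa\lambda$-stable and has no tight exchange of size less than $\kappa$. Perform any number of exchanges in succession, each tight and of size $\kappa$ when it is performed. Then the resulting state is $\lambda$-stable and has no tight exchange of size less than $\kappa$.*

**Proof.** Let $b$ count blocks, and put $\varphi=(\ell,\,b-\kappa\chi)$. We begin with an observation about the initial state.

($*$) Every exchange of size at most $3P^2\kappa\lambda$ without marked points has $\varphi\ge0$.

Otherwise Proposition 2.2(i) gives such an exchange with $\varphi<0$ and $\chi\le1$. By stability its loss is $0$, so $b<\kappa\chi$. Then $\chi=1$, and the exchange is tight and of size less than $\kappa$. This contradicts the hypothesis.

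Let $A_1,\dots,A_m$ be the exchanges performed, and let $Y_i$ be the set of all parts of $A_1,\dots,A_i$. None of these exchanges uses a marked point, so each initially intact group meets at most one of them. Thus $Y_i$ is the set of parts of an exchange in the initial state, and $\varphi(Y_i)=0$.

We show by induction that $\varphi(W)\ge0$ for every admissible $W\subseteq Y_i$. This is trivial for $Y_0=\emptyset$. Suppose it holds for $Y_{i-1}$, and that an admissible $W\subseteq Y_i$ has $\varphi(W)<0$. Let $e$ be the union of the parts of $W$ that belong to $A_i$. Then $0<|e|\le2P\kappa$.

Apply Proposition 2.3 with $Y=Y_{i-1}$ and $J=\emptyset$. It replaces $W\cap Y_{i-1}$ by a set with at most $2P\kappa^2$ blocks, preserving admissibility and not increasing $\varphi$. The result is an exchange of size at most $\kappa+2P\kappa^2\le3P^2\kappa\lambda$, without marked points and with $\varphi<0$. This contradicts ($*$) and completes the induction.

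Now let $A$ be a nonempty exchange of size at most $\lambda$ in the resulting state. Let $e$ be the set of all its points, entering and leaving. Let $J$ consist of the parts of $Y_m$ that come from those dissolved groups in which $A$ uses a point. Then $|e|\le2P\lambda$ and $|V(J)|\le P^2\lambda$. The set $Y_m\cup\{e\}$ is admissible in the initial state.

Proposition 2.3 gives a set $W$ with $J\subseteq W\subseteq Y_m$ and $\varphi(W)\le\varphi(Y_m)=0$, such that $A$ and $W$ together form an exchange $A'$ in the initial state. The size of $A'$ is at most

$$\lambda+\kappa(2P+P^2)\lambda\le3P^2\kappa\lambda .$$

If $A$ uses a point of a group $a$ dissolved by $Y_m$, that point has price $\theta$ in both states. The term $c_a-\theta$ is already included in $\ell(W)$, because $J\subseteq W$. Hence

$$0\le\ell(A')=\ell(A)+\ell(W)\le\ell(A),$$

which proves stability.

If $A$ were tight and of size less than $\kappa$, then $J$ would be empty and $A'$ would have no marked point. We would have $\varphi(A')=\varphi(A)+\varphi(W)<0$, again contradicting ($*$). ∎

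**Proposition 3.3.** *There is an integer $L=L(P,K)\ge 1$ with the following property. Suppose that in every exchange $(B,R)$ of size at most $L$, the total gain of $B$ is at most the total cost of the groups meeting $R$. If there are $t$ blocks, then*

$$\sum_og_o^\alpha\le P\beta\sum_ac_a^\alpha+P^2t .$$

**Proof.** Put $\Theta=PK+1$ and $L_\Theta=1$. For $\theta<\Theta$ define

$$L_\theta=\lambda\,(3P^2)^\lambda\,\lambda!\,,\qquad\text{where }\lambda=L_{\theta+1},$$

and take $L=L_0$. We construct for each $\theta\le\Theta$ an $L_\theta$-stable state at level $\theta$ without marks.

At level $0$, the groups of positive cost are intact and all prices are zero. This state is $L_0$-stable by hypothesis, and its budget is $P\beta\sum_a c_a^\alpha$.

Given the state at level $\theta<\Theta$, let $\lambda=L_{\theta+1}$. For $\kappa=1,\dots,\lambda$ in turn, perform tight exchanges of size $\kappa$ until none remains. By Proposition 3.2, the stability bound is divided by $3P^2\kappa$ in round $\kappa$, and no smaller tight exchange reappears. Thus every intermediate state is $\lambda$-stable, and Proposition 3.1 applies to every exchange performed. At the end there is no tight exchange of size at most $\lambda$.

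Now raise the level by one. Raise by one the prices of the marked points and of the points in intact groups, and erase the marks. By (3.1) and (3.2), the new loss of an exchange is

$$\ell'=\ell-\chi+(\text{number of its points that were marked}).$$

Suppose $\ell'<0$ for some exchange of size at most $\lambda$. By Proposition 2.2(i) we may assume that $\chi\le1$. As $\ell$ is a nonnegative integer, the exchange has $\ell=0$, $\chi=1$ and no marked point. So it was tight, which is impossible.

To complete the step, declare loose the points of each intact group whose cost equals the new level. This changes neither the losses nor the budget.

No price ever exceeds $K$, and no group is intact at level $\Theta$. A block remaining at that level would form an exchange of size one with loss at most $PK-\Theta<0$. Hence every block has been used, and the budget has paid at least $\sum_o g_o^\alpha$.

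The budget rises only when the price of a marked point is raised, and then by at most $\beta\le1$. At most $Pt$ groups are dissolved by exchanges, so at most $P^2t$ points are ever marked. Since the final budget is nonnegative, the inequality follows. ∎

We now remove the restriction to bounded integers by the usual device of shifted scales.

**Theorem 3.1.** *For every $P\ge3$ and $\delta>0$ there is an integer $L$ with the following property. Let $S$ and $T$ be disjoint feasible sets in (1.2), with costs $c_a\ge0$ on $S$ and gains $g_o\ge0$ on $T$. Suppose that*

$$\sum_{o\in B}g_o\le\sum_{a\in X}c_a\tag{3.6}$$

*whenever $B\subseteq T$, $X\subseteq S$, $|B|\le L$, $|X|\le PL$ and $(S-X)\cup B$ is feasible. Then*

$$\sum_{o\in T}g_o^\alpha\le(P\beta+\delta)\sum_{a\in S}c_a^\alpha .$$

**Proof.** Discard the elements of $T$ with zero gain. Choose an integer $h\ge 1$ and a number $0<\eta<1/(2P^2)$ such that

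$$\frac{P\beta(1+3/h)}{1-2P^2\eta}+2P\eta\le P\beta+\delta .\tag{3.7}$$

Let $K=\lceil\eta^{-(h+2)/\alpha}\rceil$ and $L=L(P,K)$. For an offset $k\in\{0,\dots,h-1\}$ and each integer $i$, put $\tau_i=\eta^{-(hi+k)}$ and

$$T_i=\{o:\tau_{i-1}<g_o^\alpha\le\tau_i\},\qquad H_i=\{a:c_a^\alpha>\tau_i/\eta\},\qquad S_i=\{a:\eta\tau_{i-1}\le c_a^\alpha\le\tau_i/\eta\}.$$

By matroid augmentation, deleting at most $P|H_i|$ elements from $T_i$ leaves a set $T_i'$ for which $H_i\cup T_i'$ is feasible. Over all $i$, the deleted elements contribute to $\sum_o g_o^\alpha$ at most

$$P\sum_{a\in S}\ \sum_{i:\ \tau_i<\eta c_a^\alpha}\tau_i\le2P\eta\sum_{a\in S}c_a^\alpha .\tag{3.8}$$

Fix $i$. Restrict $\mathcal M$ to $V(S\cup T_i')$, and extend $V(S)$ to a base by a set $C\subseteq V(T_i')$. Contract $V(H_i)\cup C$. In the resulting matroid, the sets $V_a$ with $a\in S-H_i$ are groups that partition a base. The sets $V_o-C$ with $o\in T_i'$ are blocks whose union is independent. No block is empty, since otherwise (3.6) with $X=\emptyset$ would give $g_o=0$.

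Put $\nu=(\eta\tau_{i-1})^{1/\alpha}$ and round the data to

$$c_a'=\lfloor c_a/\nu\rfloor,\qquad g_o'=\lfloor g_o/\nu\rfloor-P .$$

Then $0\le c_a'\le K$, and $c_a'=0$ unless $a\in S_i$. Also $g_o'\ge0$, because $g_o/\nu\ge1/\eta>P$.

Let $(B,R)$ be an exchange of size at most $L$, and let $X$ be the set of groups meeting $R$. Then $|X|\le P|B|$ and $(S-X)\cup B$ is feasible. By (3.6),

$$\sum_{o\in B}g_o'\le\frac1\nu\sum_{a\in X}c_a-|X|\le\sum_{a\in X}c_a'.$$

So Proposition 3.3 applies. Using $(g_o/\nu)^\alpha\le(g_o')^\alpha+P+1$ and $P^2+P+1\le2P^2$, we get

$$\sum_{o\in T_i'}g_o^\alpha\le P\beta\sum_{a\in S_i}c_a^\alpha+2P^2\nu^\alpha|T_i'| .$$

Since $\nu^\alpha\le\eta g_o^\alpha$ for every $o\in T_i'$, this gives

$$(1-2P^2\eta)\sum_{o\in T_i'}g_o^\alpha\le P\beta\sum_{a\in S_i}c_a^\alpha .\tag{3.9}$$

An element $a$ belongs to $S_i$ for at most $h+3$ pairs $(i,k)$. Hence some offset satisfies

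$$\sum_i\sum_{a\in S_i}c_a^\alpha\le(1+3/h)\sum_{a\in S}c_a^\alpha .$$

For this offset, sum (3.9) over $i$ and use (3.8) and (3.7). ∎

## 4. The ordered interchange heuristic

The heuristic keeps its solution as a sequence and measures each element by its marginal value in that sequence. Its parameters are a rational $\delta\in(0,1)$ and the integer $L$ of Theorem 3.1.

Delete the elements that are infeasible by themselves, and let $\rho^*=\max_j\rho_j(\emptyset)$. If no element remains or $\rho^*=0$, the empty set is optimal. Otherwise put

$$\mu=\delta\rho^*/n,\qquad\psi(y)=\big\lfloor(y/\mu)^{1/\alpha}\big\rfloor .$$

For a sequence $S=(j_1,\dots,j_m)$ of distinct elements, define

$$w(j_i)=\rho_{j_i}(\{j_1,\dots,j_{i-1}\}),\qquad\Phi(S)=\sum_{i=1}^m\psi(w(j_i)).$$

As $\alpha$ is rational, $\Phi$ can be computed exactly in polynomial time from rational values of $z$.

**The ordered interchange heuristic for problem (1.2)**

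*Initialization.* Let $S^0$ be the empty sequence and set $t=1$.

*Iteration $t$.*

*Step 1.* List the feasible sequences that arise from $S^{t-1}$ by deleting at most $PL$ entries and then appending at most $L$ elements at the end.

*Step 2.* If none of them has a larger value of $\Phi$ than $S^{t-1}$, stop and return $S^{t-1}$.

*Step 3.* Otherwise let $S^t$ be any one with a larger value, increase $t$ by one and continue.

Let $Z^{\rm H}$ be the value of $z$ on the set returned.

**Theorem 4.1.** *Let $P\ge3$ and $\varepsilon>0$ be fixed, and let $\delta$ be sufficiently small in terms of $P$ and $\varepsilon$. Applied to problem (1.1) or (1.2), the ordered interchange heuristic stops after polynomially many operations and oracle calls, and*

$$\frac{Z-z(\emptyset)}{\gamma_P+\varepsilon}\le Z^{\rm H}-z(\emptyset).$$

*For $P\ge4$ the bound is tight up to $\varepsilon$: for all $\delta$ and $L$ there is an instance of (1.1) with $z(\emptyset)=0$ on which the heuristic can stop with $Z=(P/2+1)Z^{\rm H}>0$.*

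**Proof.** The potential $\Phi$ is an integer between $0$ and $n(n/\delta)^{1/\alpha}$, and each iteration examines $n^{O(PL)}$ sequences. This proves the claim about the running time.

Let $S$ be the final sequence and $T$ an optimal set. List $T-S$ as $o_1,o_2,\dots$, and put

$$u(o_i)=\rho_{o_i}(S\cup\{o_1,\dots,o_{i-1}\}),\qquad g_o=\psi(u(o)),\qquad c_a=\psi(w(a))\quad(a\in S).$$

Suppose we delete $X\subseteq S$ and append $B\subseteq T-S$ in the order of this list. By submodularity, no retained element loses marginal value, and each $o\in B$ receives a marginal value of at least $u(o)$. Thus $\Phi$ changes by at least $\sum_{o\in B}g_o-\sum_{a\in X}c_a$. Since the heuristic has stopped, $S$ and $T-S$ satisfy the hypothesis of Theorem 3.1.

Because $\alpha\le1$, we have $y/\mu-1\le\psi(y)^\alpha\le y/\mu$ for all $y\ge0$. Hence

$$\begin{aligned}Z-Z^{\rm H}&\le z(S\cup T)-z(S)=\sum_{o\in T-S}u(o)\le\mu\sum_{o\in T-S}g_o^\alpha+n\mu\\
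&\le(P\beta+\delta)\sum_{a\in S}w(a)+\delta\rho^*\\
&\le(P\beta+\delta)\big(Z^{\rm H}-z(\emptyset)\big)+\delta\big(Z-z(\emptyset)\big).\end{aligned}$$

Therefore $(1-\delta)(Z-z(\emptyset))\le(\gamma_P+\delta)(Z^{\rm H}-z(\emptyset))$. The bound follows once $(\gamma_P+\delta)/(1-\delta)\le\gamma_P+\varepsilon$.

For tightness we adapt the standard large-girth example for local improvement. Take a large $P$-regular bipartite graph $(U,F)$ of girth greater than $L$, and color its edges properly with $1,\dots,P$. An edge of color $i$ gets label $i$ at its left end and label $i+1\pmod P$ at its right end.

Let $N=U\cup F$. In $\mathcal M_i$, each vertex forms a parallel class with the edge that has label $i$ at that vertex, and all other edges are unconstrained. A set is then feasible exactly when it contains no edge together with one of its ends. Define

$$z(S)=|S\cap F|+|U|-|U-S|\Big(1-\frac{|S\cap F|}{|F|}\Big).$$

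The marginal value of a vertex is $1-|S\cap F|/|F|$, and that of an edge is $1+|U-S|/|F|$. So $z$ is nondecreasing and submodular, and

$$Z=z(F)=|F|+|U|=(P/2+1)|U|.$$

The heuristic can append the vertices one at a time, reaching a sequence of value $|U|$. From there, a move that appends no edge does not increase $\Phi$. A move that appends $j\ge1$ edges must give up at least $j+1$ vertices, since those edges form a forest. Such a move changes $\Phi$ by at most

$$-\psi(1)+L\big[\psi(1+PL/|F|)-\psi(1)\big].$$

This is negative when the graph is large, so the heuristic stops with $Z^{\rm H}=|U|$. ∎

## 5. The greedy bound for $p$-systems

A nonempty family of feasible sets, closed under taking subsets, is a *$p$-system* if for every $X\subseteq N$ the maximal feasible subsets of $X$ differ in size by a factor of at most $p$. The greedy heuristic attains $1/(p+1)$ on these systems [7, 3]. We show that this cannot be improved, even when the objective is known in advance.

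**Theorem 5.1.** *Let $p\ge2$ be an integer and $\varepsilon>0$. There is a constant $\xi>0$ such that, for infinitely many $n$, the following holds with $z$ the rank function of a fixed partition matroid on $n$ elements. For every randomized algorithm that makes at most $2^{\xi n}$ feasibility queries and returns a feasible set, there is a $p$-system on which the expected value of its output is at most*

$$\Big(\frac1{p+1}+\varepsilon\Big)Z .$$

**Proof.** Fix an integer $h\ge1/\varepsilon$. For a large integer $d$, put

$$s=hd,\qquad m=p(p+1)s,\qquad t=6p(p+1)h .$$

Let $N$ consist of $m$ classes of $t$ elements each, and let $z(S)$ be the number of classes that $S$ meets. For a set $O$ with one element in each class, define

$$\begin{aligned}\mathcal F_0&=\{S:|S|\le(p+1)s,\ z(S)\le ps+d\},\\
\mathcal F_1&=\{S:|S|\le(p+1)s,\ p\,z(S)+z(S-O)\le m+p\},\\
\mathcal F_O&=\mathcal F_0\cup\mathcal F_1\cup\{S:S\subseteq O\}.\end{aligned}$$

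The family $\mathcal F_O$ is closed under taking subsets. Its members have at most $m$ elements, and its optimal value is $m$. We show:

(a) $\mathcal F_O$ is a $p$-system;

(b) $\mathcal F_O$ and $\mathcal F_0$ agree on every set $S$ with $|S\cap O|\le d$.

(a) Let $S$ be a maximal feasible subset of $X$. We must show that every feasible subset of $X$ has at most $p|S|$ elements. This is clear if $S=X$ or $|S|\ge(p+1)s$, so assume neither. Then $S\in\mathcal F_0\cup\mathcal F_1$, since a subset of $O$ of this size lies in $\mathcal F_1$.

Adding an element of $X-S$ to $S$ gives a set outside $\mathcal F_0$, so $|S|\ge z(S)\ge ps$. Thus $p|S|\ge p^2s\ge(p+1)s$, which takes care of the members of $\mathcal F_0\cup\mathcal F_1$.

It remains to bound $|X\cap O|$, and we may suppose that there is some $j\in(X\cap O)-S$. No such $j$ lies in a class met by $S$. For in that case adding $j$ would change neither $z(S)$ nor $z(S-O)$, and $S$ would not be maximal. Consequently

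$$|X\cap O|\le|S\cap O|+m-z(S).$$

Moreover $S\cup\{j\}\notin\mathcal F_1$, which gives $m<p\,z(S)+z(S-O)$. Combining the two inequalities,

$$|X\cap O|<|S\cap O|+(p-1)z(S)+z(S-O)\le p|S|.$$

(b) Suppose $|S\cap O|\le d$. If $S\subseteq O$, then $S\in\mathcal F_0$. If $S\in\mathcal F_1$, then $(p+1)z(S)\le m+p+d$. This implies $z(S)\le ps+d$, and again $S\in\mathcal F_0$.

Now choose the elements of $O$ independently and uniformly within their classes. A set with more than $m$ elements belongs to neither $\mathcal F_O$ nor $\mathcal F_0$. For any other fixed $S$, the number $|S\cap O|$ is a sum of independent indicator variables with total mean at most $m/t=d/6$. So

$$\Pr(|S\cap O|\ge d)\le\frac{(d/6)^d}{d!}\le2^{-d}.$$

Fix the random choices of an algorithm that makes at most $2^{d/2}$ queries, and answer its queries according to $\mathcal F_0$. The queries and the output are then independent of $O$. By (b), with probability at least $1-(2^{d/2}+1)2^{-d}$ the two families agree on all of these sets. In that event the algorithm behaves identically on $\mathcal F_O$. Its output lies in $\mathcal F_0$ and has value at most $ps+d$.

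Averaged over $O$ and the random choices, the ratio of the output to the optimum is therefore at most

$$\frac1{p+1}+\frac1{p(p+1)h}+(2^{d/2}+1)2^{-d}.$$

For large $d$ this is less than $1/(p+1)+\varepsilon$, so some $O$ gives the required system. Since $n=mt$ is a constant multiple of $d$, the theorem follows. ∎

## 6. Conclusions

For $P\ge4$ matroids, a nondecreasing submodular objective adds only one to the factor $P/2$ that local improvement achieves for cardinality. For general $p$-systems with integer $p\ge2$, the greedy factor $p+1$ is already the best possible with polynomially many queries.

Three questions remain open here. First, for $P=3$ our upper bound is $2.53$, while the example in Theorem 4.1 gives only $2.5$. Second, the neighborhood size $L$ comes from an iterated factorial, and we do not know how large it must be. Third, the tightness in Theorem 4.1 concerns this heuristic only. The results of [8] for linear objectives suggest that other methods can do better when $P$ is large.
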